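# A short proof of the recovery guarantee for quantized, corrupted, and partially observed data in a union of subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang, and Xiong bounded the error of a constrained maximum likelihood estimator that recovers bounded data in a union of subspaces from quantized, partially corrupted, and partially lost measurements. Their guarantee needs a strictly log-concave quantization model, an estimate that splits each true group among boundedly many subspaces, and a regular sampling pattern with a spectral gap. This paper gives a short, self-contained proof of that guarantee, with explicit constants and a smaller error bound. A Lipschitz estimate removes the corruptions, and one matrix inequality controls both the noise and the missing data. The proof uses no max-norm theory, no covering argument, and no imported random matrix theorem. The regularity of the rows belongs to the sampling model that the original proof invokes, but it is absent from the printed assumption. We show that the guarantee is false without a row condition and that a much weaker one suffices.

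**Keywords:** Data recovery, Quantization, Union of subspaces, Maximum likelihood, Spectral gap

## 1 Introduction

A smart meter can conceal the behavior of a household by adding noise to its readings and reporting them on a few levels only. The operator still needs accurate load profiles, even when some reports are corrupted and others never arrive. Wang, Wang, and Xiong [1] showed that the two goals are compatible when the profiles of many users lie in a union of low-dimensional subspaces. Their main result, Theorem 1 of [1], bounds the error of a constrained maximum likelihood estimator.

This paper proves that theorem by a shorter and more elementary argument, under the same log-concavity, clustering, and sampling conditions. The proof in [1] first bounds the error of the corrupted matrix on the observed entries. It then converts this into a bound for the clean matrix on all entries, and it imports four lemmas from three earlier papers along the way. We work with the error of the clean matrix from the start. The deterministic part then consists of two chains of inequalities, and the probabilistic part is an application of Jensen's and Markov's inequalities. The treatment of the missing entries adapts an idea from latent factor analysis [2, 3].

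One point about the statement needs care. The sampling model of [4, 5], which [1] follows and whose lemmas it applies, requires the sampling matrix to have constant top singular vectors. The assumption printed in [1] omits this clause, and the theorem is false if nothing replaces it. We state the theorem with the clause included. We also prove it under the printed assumption together with only a lower bound on the number of observations in each row.

Section 2 describes the problem and the related work. Section 3 states the results, and Section 4 concludes. Appendices 1 and 2 contain the entire proof of the recovery guarantee. Appendix 3 treats the row condition and is not needed for that proof.

## 2 The framework of quantized data recovery

### 2.1 Problem formulation

We use the model of [1]. The columns of the data matrix $L^*\in\mathbb R^{m\times n}$ form $p$ groups. Group $i$ consists of $n_i$ columns in a $d$-dimensional subspace, where $m\le n_i\le \xi n/p$. Hence $\kappa=n/(mp)\ge1$. For any $m\times n$ matrix $A$, we write $A_i$ for the submatrix whose columns are indexed by group $i$.

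The symbols $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_\infty$, and $\|\cdot\|_0$ stand for the spectral norm, the Frobenius norm, the largest absolute entry, and the number of nonzero entries. The entrywise product is $A\circ B$, and $\langle A,B\rangle$ is the sum of its entries. The all-ones vector is $\mathbf 1$.

The data satisfy $\|L^*\|_\infty\le\alpha_1$ and $\operatorname{rank}(L^*)\le r$. Each column is a combination of other columns of its group, and at most $d$ of them suffice. The corruptions $E^*$ satisfy $\|E^*\|_\infty\le\alpha_2$ and $\|E^*\|_0\le s$.

Independent noise with distribution function $\Psi$ is added to the entries of $X^*=L^*+E^*$, and the result is quantized to $K$ levels $\mathcal Q_l$ with boundaries $\omega_0<\dots<\omega_K$. The measurements $Y_{k,j}$ are thus independent, with

$$
\Pr(Y_{k,j}=\mathcal Q_l)=\varphi_l(X^*_{k,j}),\qquad \varphi_l(x)=\Psi(\omega_l-x)-\Psi(\omega_{l-1}-x),\qquad \sum_{l=1}^K\varphi_l\equiv1. \tag{1}
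$$

Only the measurements in a fixed index set $\Omega$ are received. Let $G$ be the $0/1$ indicator matrix of $\Omega$, and let $f=|\Omega|/(mn)\in(0,1]$ be the observed fraction.

Put $\ell_{k,j}=-\log\varphi_l$ when $Y_{k,j}=\mathcal Q_l$. The estimate $(\hat L,\hat E,\hat C)$ is a global minimizer of

$$
F(L,E)=\sum_{(k,j)\in\Omega}\ell_{k,j}(L_{k,j}+E_{k,j}) \tag{2}
$$

over the set

$$
\begin{aligned}
\mathcal S_f=\{(L,E,C):\ &\|L\|_\infty\le\alpha_1,\ \|E\|_\infty\le\alpha_2,\ \|E\|_0\le s,\ \operatorname{rank}(L)\le r,\\
&L=LC,\ \|C_{\star j}\|_0\le d,\ C_{j,j}=0\ \text{ for all } j\},
\end{aligned} \tag{3}
$$

where $C_{\star j}$ is column $j$ of $C\in\mathbb R^{n\times n}$. By the conditions above, $(L^*,E^*,C^*)\in\mathcal S_f$ for some $C^*$.

### 2.2 Related work

The argument in [1] is the only earlier proof of this theorem that we know. It descends from the low-rank analyses of Bhaskar and Javanmard [4] and Bhaskar [5], and from their extensions to corruptions [6] and to several subspaces [7].

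In that line of work, missing entries are handled by a version of the spectral approximation theorem of Bhojanapalli and Jain [8]. This version needs the max-norm inequality $\|A\|_{\max}\le\sqrt{\operatorname{rank}(A)}\,\|A\|_\infty$, which comes from John's ellipsoid theorem [9]. The noise is handled by a random matrix theorem of Chatterjee [10]. Table 1 shows what replaces each step.

**Table 1** Steps of the two proofs

| Step | Proof in [1] | This paper |
|---|---|---|
| Corruptions | Carried through the gradient bound and two norm conversions | Removed by the first inequality |
| Missing entries | Max-norm sampling lemmas, applied twice | Rank of an entrywise square |
| Noise | Imported random matrix theorem | Jensen's inequality on two balls |

The closest work in method concerns latent factor models with randomly missing entries. Chen and Li [3] bound the likelihood by a noise term and a second term that pairs the centered sampling matrix with the entrywise square of the error. We use the same decomposition. Our estimate of the second term is the elementary one that [3] attributes to Chen, Li, and Zhang [2] and then refines for bounded factors. The low rank of the entrywise square is also exploited by Tang, Chen, and Xu [11], and squared residuals appear in the analysis of expander sampling in [12, 13]. The theorem of [1] additionally involves unknown sparse corruptions and several subspaces.

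The comparison of a fixed sampling pattern with a weight matrix, and the half-observed pattern in Appendix 3, both appear in Foucart et al. [14]. Lemma 1 is a textbook bound that is usually proved with nets [15, Section 4.4]. Our averaging proof is an elementary form of the variational (PAC-Bayesian) method; see [16]. The contribution of this paper is the reduction of the theorem of [1] to these elementary ingredients.

## 3 Results: theoretical

### 3.1 Data recovery guarantee

The quantizer enters through the two constants

$$
\gamma_\alpha=\min_{l}\inf_{|x|\le\alpha_1+\alpha_2}(-\log\varphi_l)''(x),\qquad
L_\alpha=\max_{l}\sup_{|x|\le\alpha_1+\alpha_2}|(\log\varphi_l)'(x)|. \tag{4}
$$

As in [1], strict log-concavity is used in the sense that each $\varphi_l$ is positive and twice differentiable on this interval and $\gamma_\alpha>0$.

**Assumption 1** *For each $i$, the columns of $\hat L_i$ lie in at most $g-1$ subspaces of dimension at most $d$, where $g>1$ is a constant.*

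**Assumption 2** *For each $i$:*

*(i) Every column of $G_i$ contains $h=fm$ ones, and the two largest singular values satisfy $\sigma_1(G_i)\ge h$ and $\sigma_2(G_i)\le\mathcal C\sqrt h$ for a constant $\mathcal C$.*

*(ii) The vectors $\mathbf 1/\sqrt m$ and $\mathbf 1/\sqrt{n_i}$ are top singular vectors of $G_i$.*

Part (i) is the assumption printed in [1]. Part (ii) is condition (A1) of [4], and it forces all rows of $G_i$ to have the same number of ones. We return to it in Section 3.2.

**Theorem 1** ([1, Theorem 1]) *Let the $\varphi_l$ be strictly log-concave, and let Assumption 2 hold. With probability at least $1-pC_1e^{-C_2\xi n/p}$, every global minimizer of (2) over (3) that satisfies Assumption 1 obeys*

$$
\frac{\|\hat L-L^*\|_F}{\sqrt{mn}}\le\min\left(2\alpha_1+2\alpha_2\sqrt{\frac{s}{mn}},\ U_1\right), \tag{5}
$$

*where*

$$
U_1=C_1'\frac{\kappa d\sqrt d}{f^2\sqrt m}+C_2'\frac{d\kappa^{3/4}}{f^{3/2}m^{1/4}}\left(\frac{s}{mn}\right)^{1/4}+C_3'\frac{\sqrt{\kappa d}}{f}\left(\frac{s}{mn}\right)^{1/2}. \tag{6}
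$$

*One can take $C_1=1$, $C_2=1/2$, any $C_2'\ge0$, and*

$$
C_1'=\frac{16L_\alpha\sqrt{\xi g}}{\gamma_\alpha}+2\alpha_1\mathcal Cg,\qquad C_3'=2\sqrt{\frac{\alpha_2L_\alpha}{\gamma_\alpha}}.
$$

The fixed quantities $\gamma_\alpha$, $\alpha_1$, and $\mathcal C$ also enter the constants of [1], through (48) and (49) there, although its notation does not display them.

Our proof uses only one property of the sampling pattern: for some $W\in\mathbb R^{m\times n}$, $\rho>0$, and $\lambda\ge0$,

$$
W_{k,j}\ge\rho\ \text{ for all }k,j,\qquad \|W_i-G_i\|_2\le\lambda\ \text{ for all }i. \tag{7}
$$

It therefore gives the following statement at no extra cost.

**Theorem 2** *Let the $\varphi_l$ be strictly log-concave, and let (7) hold. With probability at least $1-pe^{-\xi n/(2p)}$, every global minimizer of (2) over (3) that satisfies Assumption 1 obeys*

$$
\frac{\|\hat L-L^*\|_F}{\sqrt{mn}}\le\frac{16L_\alpha}{\gamma_\alpha\rho}\sqrt{\frac{\xi gd}{m}}+\frac{2\alpha_1gd\lambda}{\rho m\sqrt\kappa}+2\sqrt{\frac{\alpha_2L_\alpha}{\gamma_\alpha\rho}\cdot\frac{s}{mn}}. \tag{8}
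$$

The three terms account for the noise, the missing entries, and the corruptions. Two comparisons with [1] follow under the hypotheses of Theorem 1.

**(1) Dependence on the dimension.** For constant $f$ and $s=\mathcal O(md^2p)$, the error is $\mathcal O(d/\sqrt m)$; see (12). The corresponding bound in [1] is $\mathcal O(d^{3/2}/\sqrt m)$.

**(2) Full observations.** If no entry is lost, we may take $W=G$, $\rho=1$, and $\lambda=0$. For $s=\mathcal O(dn)$, the error is then $\mathcal O(\sqrt{d/m})$. This is the rate of [7], which (6) does not recover.

### 3.2 Role of the row condition

Assumption 2(i) allows entire rows to be unobserved, so it cannot guarantee recovery by itself. Exact regularity of the rows, however, is not necessary.

**Proposition 1** *Let the $\varphi_l$ be strictly log-concave.*

*1. Theorem 1 remains true if Assumption 2(ii) is replaced by the requirement that every row of every $G_i$ contain at least $cf^2n_i$ ones, where $c\in(0,1]$ is a constant. The constants $C_1'$ and $C_3'$ become $C_1'/c$ and $C_3'/\sqrt c$.*

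*2. If Assumption 2(ii) is deleted, Theorem 1 is false for every choice of positive constants independent of $m$ and $n$.*

## 4 Conclusion and discussions

Under its log-concavity, clustering, and regular sampling conditions, the recovery guarantee of [1] follows from Taylor's theorem and two elementary lemmas. The same argument lowers the powers of $d$ and $1/f$, removes the middle term of (6), and extends to irregular patterns whose rows are observed often enough. Like [1], this paper takes Assumption 1 as a hypothesis and concerns global minimizers. Deriving Assumption 1 from conditions on the data is not addressed here.

## Appendix 1

### Supporting lemmas for Theorems 1 and 2

**Lemma 1** *Let $Z\in\mathbb R^{m\times q}$ have independent mean-zero entries in $[-1,1]$, and let $\nu\ge\max(m,q)$. Then $\Pr(\|Z\|_2>8\sqrt\nu)\le e^{-\nu/2}$.*

*Proof* Let $t=2\sqrt\nu$. Draw $u$ and $v$ uniformly from the unit balls of $\mathbb R^m$ and $\mathbb R^q$, independently of each other and of $Z$. Convexity gives $e^{az}\le\cosh a+z\sinh a$ for $|z|\le1$. Hence, for fixed $u$ and $v$,

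$$
\mathbb E_Z\,e^{tu^TZv}\le\prod_{k,j}\cosh(tu_kv_j)\le\prod_{k,j}e^{t^2u_k^2v_j^2/2}\le e^{2\nu}.
$$

Now fix $Z$ and choose unit vectors with $u_0^TZv_0=\|Z\|_2$. The balls of radius $1/2$ centered at $u_0/2$ and $v_0/2$ lie inside the unit balls, so $u$ and $v$ both fall in them with probability $2^{-m-q}\ge4^{-\nu}$. Given this event, $u$ and $v$ are independent with means $u_0/2$ and $v_0/2$, and so $u^TZv$ has mean $\|Z\|_2/4$. By Jensen's inequality,

$$
\mathbb E_{u,v}\,e^{tu^TZv}\ge4^{-\nu}e^{t\|Z\|_2/4}.
$$

Together the two bounds give $\mathbb E\,e^{t\|Z\|_2/4}\le4^\nu e^{2\nu}$. By Markov's inequality, $\Pr(\|Z\|_2>8\sqrt\nu)\le4^\nu e^{2\nu}e^{-4\nu}\le e^{-\nu/2}$. □

**Lemma 2** *If $A$ and $B$ have the same size and $\operatorname{rank}(B)\le\tau$, then*

$$
|\langle A,B\rangle|\le\sqrt\tau\,\|A\|_2\|B\|_F,\qquad |\langle A,B\circ B\rangle|\le\tau\,\|A\|_2\|B\|_\infty\|B\|_F.
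$$

*Proof* Take a singular value decomposition (SVD) $B=\sum_a\sigma_au_av_a^T$ with at most $\tau$ terms. Then $|\langle A,B\rangle|\le\|A\|_2\sum_a\sigma_a\le\sqrt\tau\|A\|_2\|B\|_F$. The matrix

$$
B\circ B=\sum_{a,b}\sigma_a\sigma_b(u_a\circ u_b)(v_a\circ v_b)^T
$$

has rank at most $\tau^2$ and Frobenius norm at most $\|B\|_\infty\|B\|_F$. Applying the first inequality to it gives the second. □

## Appendix 2

### Proofs of Theorems 1 and 2

*Proof of Theorem 2* Let $Z_{k,j}=G_{k,j}\,\ell_{k,j}'(X^*_{k,j})$. These entries are independent and bounded by $L_\alpha$. By (1), their means are $-G_{k,j}\sum_l\varphi_l'(X^*_{k,j})=0$. Apply Lemma 1 to each $Z_i/L_\alpha$ with $\nu=\xi n/p$. With probability at least $1-pe^{-\xi n/(2p)}$,

$$
\|Z_i\|_2\le8L_\alpha\sqrt{\xi n/p}\quad\text{for all }i. \tag{9}
$$

The rest of the proof is deterministic. Assume (9), take any global minimizer that satisfies Assumption 1, and put $D=\hat L-L^*$. Then $\|D\|_\infty\le2\alpha_1$ and $\operatorname{rank}(D_i)\le(g-1)d+d=gd$.

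The entries of $\hat L+\hat E$, $\hat L+E^*$, and $L^*+E^*$ all lie in the interval of (4), on which $|\ell_{k,j}'|\le L_\alpha$ and $\ell_{k,j}''\ge\gamma_\alpha$. Therefore

$$
\begin{aligned}
2\alpha_2L_\alpha s&\overset{(a)}{\ge}F(\hat L,E^*)-F(\hat L,\hat E)\\
&\overset{(b)}{\ge}F(\hat L,E^*)-F(L^*,E^*)\\
&\overset{(c)}{\ge}\langle Z,D\rangle+\frac{\gamma_\alpha}{2}\langle G,D\circ D\rangle.
\end{aligned} \tag{10}
$$

Step (a) uses the Lipschitz bound on $\ell_{k,j}$ and $\sum_{k,j}|\hat E_{k,j}-E^*_{k,j}|\le2\alpha_2s$. Step (b) uses the optimality of $(\hat L,\hat E,\hat C)$ and the feasibility of $(L^*,E^*,C^*)$. Step (c) is Taylor's theorem for each $\ell_{k,j}$ at $X^*_{k,j}$.

It follows that

$$
\begin{aligned}
\rho\|D\|_F^2&\overset{(d)}{\le}\langle G,D\circ D\rangle+\langle W-G,D\circ D\rangle\\
&\overset{(e)}{\le}\frac{4\alpha_2L_\alpha s}{\gamma_\alpha}+\sum_{i=1}^p\left(-\frac{2}{\gamma_\alpha}\langle Z_i,D_i\rangle+\langle W_i-G_i,D_i\circ D_i\rangle\right)\\
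&\overset{(f)}{\le}\frac{4\alpha_2L_\alpha s}{\gamma_\alpha}+\left(\frac{16L_\alpha}{\gamma_\alpha}\sqrt{\frac{gd\,\xi n}{p}}+2\alpha_1gd\lambda\right)\sqrt p\,\|D\|_F.
\end{aligned} \tag{11}
$$

Step (d) uses $W_{k,j}\ge\rho$, and step (e) uses (10). Step (f) applies Lemma 2 with $\tau=gd$, the norm bounds (7) and (9), and $\sum_i\|D_i\|_F\le\sqrt p\,\|D\|_F$.

Let $\epsilon=\|D\|_F/\sqrt{mn}$, and divide (11) by $\rho mn$. Since $\sqrt{p/(mn)}=1/(m\sqrt\kappa)$, we obtain $\epsilon^2\le a\epsilon+b^2$, where $a$ is the sum of the first two terms in (8) and $b$ is the third. Either $\epsilon\le b$, or division by $\epsilon$ gives $\epsilon\le a+b$. This proves (8). □

*Proof of Theorem 1* Under Assumption 2, the leading term in the SVD of $G_i$ is $f\mathbf 1\mathbf 1^T$, so $\|f\mathbf 1\mathbf 1^T-G_i\|_2=\sigma_2(G_i)$. Thus (7) holds with $W=f\mathbf 1\mathbf 1^T$, $\rho=f$, and $\lambda=\mathcal C\sqrt{fm}$, and (8) becomes

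$$
\frac{\|\hat L-L^*\|_F}{\sqrt{mn}}\le\frac{16L_\alpha\sqrt{\xi g}}{\gamma_\alpha}\cdot\frac{\sqrt d}{f\sqrt m}+2\alpha_1\mathcal Cg\cdot\frac{d}{\sqrt{\kappa fm}}+\frac{C_3'}{\sqrt f}\left(\frac{s}{mn}\right)^{1/2}. \tag{12}
$$

Because $f\le1$, $d\ge1$, and $\kappa\ge1$, the first two terms together are at most the first term of (6), and the last is at most the third term of (6). The other bound in (5) follows from $\|\hat L-L^*\|_\infty\le2\alpha_1$. □

## Appendix 3

### Proof of Proposition 1

*Proof of part 1* Let $W_i=G_i\mathbf 1\mathbf 1^T/n_i$, which replaces each entry of $G_i$ by its row average. Its entries are at least $\rho=cf^2$. We claim that $\|G_i-W_i\|_2\le\mathcal C\sqrt m$. Since $G_i-W_i=G_i(I-\mathbf 1\mathbf 1^T/n_i)$, it suffices to bound $\|G_ix\|_2$ for unit vectors $x\perp\mathbf 1$ with $G_ix\ne0$.

Let $y=G_ix/\|G_ix\|_2$. We have $\mathbf 1^TG_ix=h\mathbf 1^Tx=0$, so $y\perp\mathbf 1$ and

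$$
\begin{bmatrix}\mathbf 1/\sqrt m& y\end{bmatrix}^TG_i\begin{bmatrix}\mathbf 1/\sqrt{n_i}& x\end{bmatrix}
=\begin{bmatrix}h\sqrt{n_i/m}&0\\ *&\|G_ix\|_2\end{bmatrix}.
$$

The two matrices flanking $G_i$ have orthonormal columns, so the singular values of this $2\times2$ matrix are at most $\sigma_1(G_i)$ and $\sigma_2(G_i)$. Taking its determinant and using $\sigma_1(G_i)\le\|G_i\|_F=\sqrt{hn_i}$ gives

$$
h\sqrt{n_i/m}\,\|G_ix\|_2\le\sigma_1(G_i)\sigma_2(G_i)\le\mathcal Ch\sqrt{n_i},
$$

which proves the claim. Theorem 2 with $\rho=cf^2$ and $\lambda=\mathcal C\sqrt m$ now bounds the error by

$$
\frac{C_1'}{c}\cdot\frac{d}{f^2\sqrt m}+\frac{C_3'}{\sqrt c}\cdot\frac1f\left(\frac{s}{mn}\right)^{1/2}.
$$

This is at most (6) with the stated constants. The other bound in (5) is unchanged. □

*Proof of part 2* Take $p=d=r=\xi=1$, $g=2$, $s=0$, $n=m$ even, and $L^*=\alpha_1\mathbf 1\mathbf 1^T$. Observe exactly the first $h=m/2$ rows. Then $\sigma_1(G)=m/\sqrt2\ge h$ and $\sigma_2(G)=0$, so Assumption 2(i) holds. Every feasible matrix has rank at most one and so satisfies Assumption 1.

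We first check that a global minimizer exists on the event (9) when $m$ is large. Let $\tilde L$ minimize $F(\cdot,0)$ over the compact set $\{L:\operatorname{rank}(L)\le1,\ \|L\|_\infty\le\alpha_1\}$. Setting its unobserved rows to zero keeps it in this set and does not change $F$, so we may assume that they are zero.

The matrix $\Delta=G\circ(\tilde L-L^*)$ has rank at most two. Taylor's theorem and Lemma 2 give $\frac{\gamma_\alpha}{2}\|\Delta\|_F^2\le\sqrt2\,\|Z\|_2\|\Delta\|_F$, so $\|\Delta\|_F=\mathcal O(\sqrt m)$ by (9). If $\tilde L$ had at most one nonzero column, we would have $\|\Delta\|_F^2\ge\alpha_1^2m(m-1)/2$, which is impossible for large $m$. Hence every column of $\tilde L$ is a multiple of another column. It follows that $(\tilde L,0,C)\in\mathcal S_f$ for some $C$, and this triple is a global minimizer over $\mathcal S_f$.

Since the unobserved rows of $\tilde L$ vanish, $\|\tilde L-L^*\|_F/\sqrt{mn}\ge\alpha_1/\sqrt2$. On the other hand, $U_1=4C_1'/\sqrt m\to0$. For large $m$, (5) therefore fails with probability at least $1-e^{-m/2}$. □

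## Abbreviations

PAC: Probably approximately correct; SVD: Singular value decomposition
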